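\documentclass[runningheads]{llncs}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\ex}{excess}

\begin{document}

\title{Computing the Nucleolus of Weighted Matching Games:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Nucleolus of Weighted Matching Games: A Short Proof}
\institute{}
\maketitle

\begin{abstract}
We give a short proof of the theorem of K\"onemann, Pashkovich and Toth
that the nucleolus of a matching game with rational edge weights can be
computed in polynomial time. From the leastcore we read off one coalition
$T$ and its payoff. Once that payoff is fixed, the nucleolus is determined
by the coalitions that differ from $T$ in at most two players.
\end{abstract}

\section{Introduction}\label{sec:intro}

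Suppose that a group of workers can earn money only in pairs, and that they
must agree on how to divide what they earn. A \emph{weighted matching game}
models this by a graph $G=(V,E)$ on $n\geq 2$ players with edge weights $w$.
The \emph{value} $\nu(S)$ of a coalition $S\subseteq V$ is the largest weight
of a matching, possibly empty, in $G[S]$. Writing $x(S):=\sum_{v\in S}x(v)$,
the possible divisions, or \emph{allocations}, form the polytope
\[
  X:=\{x\in\R^V : x\geq 0,\ x(V)=\nu(V)\}.
\]
The \emph{excess} $\ex(x,S):=x(S)-\nu(S)$ is what $S$ gains by accepting $x$
instead of working alone. The smallest excess is maximized by the linear
program
\begin{equation}\tag{$P$}\label{eq:P}
  \max\{\varepsilon : x\in X,\ \ex(x,S)\geq\varepsilon
  \text{ for all } S\subseteq V\}.
\end{equation}
We write $\varepsilon^*$ for its optimal value. Its optimal allocations form
the \emph{leastcore} $P(\varepsilon^*)$.

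The nucleolus breaks the remaining ties. For a family $\cF$ of coalitions,
let $\theta_\cF(x)$ list the numbers $\ex(x,S)$, $S\in\cF$, in non-decreasing
order. We omit the subscript when $\cF$ consists of all coalitions other than
$\varnothing$ and $V$. The \emph{nucleolus} $\eta$ is the unique lexicographic
maximizer of $\theta$ over $X$~\cite{Schmeidler}. It lies in the leastcore,
because the smallest excess under $x\in X$ is the minimum of $0$ and the first
entry of $\theta(x)$. So it makes no difference whether we maximize over $X$
or, as in~\cite{KPT}, over $P(\varepsilon^*)$. We give a new proof of the
following theorem.

\begin{theorem}[K\"onemann, Pashkovich and Toth~\cite{KPT}]\label{th:main}
There is a deterministic algorithm that, for every graph $G=(V,E)$ and all
weights $w:E\to\mathbb{Q}$, finds the nucleolus of the matching game in time
polynomial in the encoding length of $(G,w)$.
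\end{theorem}

This result answered a question of Faigle, Kern, Fekete and
Hochst\"attler~\cite{FKFH}. Its original proof, which the
survey~\cite{Survey} calls ``highly involved'', decomposes $G$ along a laminar
family of blossoms. It then uses the dual of the cardinality-constrained
matching problem on the way to a compact formulation of every linear program
in Maschler's scheme~\cite{MPS}. Games with non-empty core are treated
separately.

Our approach is to discard almost all coalitions at the start. For
$T\subseteq V$ let
\[
  \cN(T):=\{R\subseteq V : |R\mathbin{\triangle}T|\leq 2\},
\]
a family of $1+n+\binom n2$ coalitions. We show that if $T$ has minimum excess
under $\eta$, then $\eta$ is the only lexicographic maximizer of
$\theta_{\cN(T)}$ among the allocations that pay $\eta(T)$ to $T$
(Theorem~\ref{th:local}). Such a $T$, and its payoff, can be found from the
leastcore. The only structural fact about matchings that we use is that the
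union of two matchings consists of paths and cycles
(Lemma~\ref{lem:exchange}). We need neither the matching polytope nor
Maschler's scheme, and it does not matter whether the core is empty.
Appendix~\ref{app:example} works through an example.

\subsection{Related Work}\label{subsec:related}

Before~\cite{KPT}, efficient algorithms were known for special cases,
including bipartite graphs~\cite{SR}, unit weights~\cite{KP} and games with
non-empty core~\cite{BKP}. For the nucleon, the multiplicative analogue of the
nucleolus, Faigle et al.~\cite{FKFH} need only one constraint per player or
pair of players at each stage; see also Aziz and Cs\'aji~\cite{AC}.

A second line of work runs the ellipsoid method in every round of Maschler's
scheme. Building on Pashkovich~\cite{Pashkovich}, K\"onemann and
Toth~\cite{KT} reduce the computation of the nucleolus to \emph{subspace
avoidance}: finding a coalition of least excess among those whose incidence
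vector lies outside a given linear subspace. Ebert and Ellerbrock~\cite{EE}
develop this route, and for $b$-matching games with $b\leq 2$ they relate
subspace avoidance to the Shortest Non-Zero Cycle problem.\footnote{We could
not consult~\cite{EE}, and follow the account in~\cite{AC}. As we recall it,
\cite{EE} also gives polynomial-time algorithms for a class that contains the
ordinary matching games, and hence another proof of Theorem~\ref{th:main}. We
therefore claim no priority for the conclusion of Remark~\ref{rem:lsa}.}
Our proof maintains no subspaces and solves no matching or cycle problem with
side constraints. Its only linear program of exponential size
is~\eqref{eq:P}. Lemma~\ref{lem:exchange} also reduces subspace avoidance in
matching games to a search through $\cN(T)$; see Remark~\ref{rem:lsa}.

Several of our ingredients are known. The idea that few coalitions determine
the nucleolus goes back to Huberman~\cite{Huberman}, Granot, Granot and
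Zhu~\cite{GGZ}, and Reijnierse and Potters~\cite{RP}. Starting from a relative
interior point of the leastcore is an idea of~\cite{KPT}. Switching along one
component of the union of two matchings is classical, and underlies the
exchange properties studied by Bouchet~\cite{Bouchet} and
Murota~\cite{Murota}. The midpoint argument in Section~\ref{sec:nucleolus}
adapts the usual proof that the nucleolus is unique. Our contribution is
Theorem~\ref{th:local}, which combines these ideas and takes the place of the
structure theory in~\cite{KPT}.

\subsection{Leastcore of Matching Games}\label{subsec:leastcore}

We use two algorithmic results without proof.
\begin{enumerate}
\item[(A)] A maximum weight matching in a graph with rational edge weights
can be found in polynomial time~\cite{Edmonds}.
\item[(B)] Let a non-empty polyhedron in $\R^d$ be defined by rational
inequalities, each of encoding length at most $\varphi$, and be given by a
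separation oracle. One can maximize a rational linear function over it, and
find a point in its relative interior, in oracle time polynomial in $d$,
$\varphi$ and the encoding length of the
function~\cite[Theorems 6.4.9 and 6.5.5]{GLS}.
\end{enumerate}

As is well known, (A) yields a coalition of minimum excess under any rational
$x\in X$. Let $M$ be a maximum weight matching for the weights
$w(uv)-x(u)-x(v)$, and let $V(M)$ be the set of nodes it covers. If $M_S$ is a
matching in $G[S]$ of weight $\nu(S)$, then, as $x\geq 0$,
\[
  \ex(x,S)\ \geq\ x(V(M_S))-w(M_S)\ \geq\ x(V(M))-w(M)\ \geq\ \ex(x,V(M)).
\]
Thus $V(M)$ has minimum excess. In particular, we can separate
over~\eqref{eq:P} in polynomial time.

\subsection{Lexicographic Maximization}\label{subsec:lex}

Maximizing $\theta_\cF$ for an explicit list $\cF$ is a standard application
of linear programming. For completeness we include the argument, using the
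formulation of Ogryczak and \'Sliwi\'nski~\cite{OS}.

\begin{lemma}\label{lem:lex}
Given $(G,w)$, an explicit list $\cF$ of coalitions, and an explicit rational
description of a non-empty polytope $Q\subseteq\R^V$, a lexicographic
maximizer of $\theta_\cF$ over $Q$ exists and can be found in polynomial time.
\end{lemma}

\begin{proof}
Compute $\nu(S)$ for all $S\in\cF$ by (A), and let $m:=|\cF|$. Let
$\sigma_k(x)$ be the sum of the first $k$ entries of $\theta_\cF(x)$. Our task
is equivalent to maximizing $(\sigma_1,\dots,\sigma_m)$ lexicographically. For
every $t\in\R$,
\[
  kt-\sum_{S\in\cF}\max\{0,\,t-\ex(x,S)\}\ \leq\ \sigma_k(x),
\]
as one sees by keeping only the terms of the $k$ smallest excesses. Equality
holds when $t$ is the $k$th smallest excess. Let $K$ be the polyhedron of all
$(x,t,d)$ with
\[
  x\in Q,\qquad d_{k,S}\geq 0,\qquad d_{k,S}\geq t_k-\ex(x,S)
  \qquad\text{for all } 1\leq k\leq m,\ S\in\cF,
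\]
and let $g_k:=kt_k-\sum_{S\in\cF}d_{k,S}$. Then $g_k\leq\sigma_k(x)$ on $K$,
and every $x\in Q$ extends to a point of $K$ with equality for all $k$. So it
suffices to maximize $g_1$ over $K$, then $g_2$ over the optimal face, and so
on. These are $m$ explicit linear programs with finite optima. As $K$ contains
no line, each optimum is attained at a vertex of $K$ itself. Hence the optimal
values, which are the only data passed to later programs, have polynomial
encoding length. \qed
\end{proof}

\section{Coalitions of Minimum Excess}\label{sec:min}

We first find a coalition of minimum excess under $\eta$ without knowing
$\eta$. We then compare an arbitrary coalition with the members of $\cN(T)$.

\subsection{A Universal Coalition}

The coalition in the next lemma plays the role of a \emph{universal matching}
in~\cite{KPT}, and it is found in the same way.

\begin{lemma}\label{lem:T}
A coalition $T$ that minimizes $\ex(\eta,\cdot)$ over all subsets of $V$,
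together with the number $\eta(T)$, can be computed in polynomial time.
\end{lemma}

\begin{proof}
By Section~\ref{subsec:leastcore} we can compute $\varepsilon^*$, then a point
$x^*$ in the relative interior of $P(\varepsilon^*)$, and then a coalition $T$
of minimum excess under $x^*$. The affine function $\ex(\cdot,T)$ is at least
$\varepsilon^*$ on $P(\varepsilon^*)$ and equals $\varepsilon^*$ at the
relative interior point $x^*$. It is therefore constant on
$P(\varepsilon^*)$. Since $\eta\in P(\varepsilon^*)$, the coalition $T$ has
minimum excess under $\eta$, and $\eta(T)=x^*(T)$. \qed
\end{proof}

\subsection{An Exchange Lemma}

\begin{lemma}\label{lem:exchange}
Let $x,a\in\R^V$ and $T\subseteq V$, and suppose that $\ex(x,R)\geq\ex(x,T)$
for all $R\in\cN(T)$. Then for every $S\subseteq V$ with $a(S)\neq a(T)$ there
is an $R\in\cN(T)$ with
\[
  a(R)\neq a(T)\qquad\text{and}\qquad \ex(x,R)\leq\ex(x,S).
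\]
\end{lemma}

\begin{proof}
Let $M_S$ and $M_T$ be maximum weight matchings in $G[S]$ and $G[T]$. Let
$C_1,\dots,C_\ell$ be the node sets of the components of $(V,M_S\cup M_T)$,
and put
\[
  R_i:=(T\setminus C_i)\cup(S\cap C_i).
\]
Each component is a single node, a path or a cycle, so it has at most two
nodes of degree less than two. Every node of $S\mathbin{\triangle}T$ has
degree less than two, since one of the matchings misses it. As
$R_i\mathbin{\triangle}T=(S\mathbin{\triangle}T)\cap C_i$, we get
$R_i\in\cN(T)$. The sets $C_i$ partition $V$, so
\begin{equation}\label{eq:linear}
  \sum_{i}\bigl(c(R_i)-c(T)\bigr)=c(S)-c(T)
  \qquad\text{for all } c\in\R^V.
\end{equation}

The edges of $M_T$ outside $C_i$ and the edges of $M_S$ inside $C_i$ together
form a matching in $G[R_i]$. Writing $E(C_i)$ for the edge set of $G[C_i]$, we
thus have
\[
  \nu(R_i)-\nu(T)\ \geq\ w(M_S\cap E(C_i))-w(M_T\cap E(C_i)).
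\]
The right-hand sides add up to $\nu(S)-\nu(T)$. Summing over $i$ and
subtracting from~\eqref{eq:linear} with $c=x$ gives
\[
  \sum_{i}\bigl(\ex(x,R_i)-\ex(x,T)\bigr)\ \leq\ \ex(x,S)-\ex(x,T).
\]
Every term on the left is non-negative by assumption, so
$\ex(x,R_i)\leq\ex(x,S)$ for every $i$. By~\eqref{eq:linear} with $c=a$, some
$i$ has $a(R_i)\neq a(T)$. \qed
\end{proof}

\section{Computing the Nucleolus}\label{sec:nucleolus}

We can now replace the family of all coalitions by $\cN(T)$.

\begin{theorem}\label{th:local}
Let $\eta$ be the nucleolus of a weighted matching game, and let $T$ minimize
$\ex(\eta,\cdot)$ over all subsets of $V$. Then $\eta$ is the only
lexicographic maximizer of $\theta_{\cN(T)}$ over
\[
  Q:=\{x\in X : x(T)=\eta(T)\}.
\]
\end{theorem}

\begin{proof}
Let $y$ be a lexicographic maximizer; one exists since $Q$ is compact. As
$\eta\in Q$, the first entry of $\theta_{\cN(T)}(y)$ is at least that of
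$\theta_{\cN(T)}(\eta)$. That is,
\begin{equation}\label{eq:localmin}
  \ex(y,R)\ \geq\ \ex(\eta,T)\ =\ \ex(y,T)
  \qquad\text{for all } R\in\cN(T).
\end{equation}

Suppose that $y\neq\eta$, and let $z:=(y+\eta)/2\in Q$. Call a coalition $S$
\emph{moving} if $y(S)\neq\eta(S)$. Some singleton is moving, while
$\varnothing$, $V$ and $T$ are not. Let
\[
  \mu:=\min\bigl\{\ex(x,S) : x\in\{y,\eta\},\ S\text{ moving}\bigr\}.
\]
If $S$ is moving, then $\ex(z,S)>\mu$, as it is the average of two distinct
numbers that are at least $\mu$. Every other coalition has the same excess
under $y$, $\eta$ and $z$. This has the following consequence.
\begin{quote}
$(*)$ If $x\in\{y,\eta\}$ and a family $\cF$ contains a moving coalition $S$
with $\ex(x,S)=\mu$, then $\theta_\cF(z)$ is lexicographically greater than
$\theta_\cF(x)$.
\end{quote}
Indeed, the two vectors have the same entries below $\mu$, and
$\theta_\cF(z)$ has fewer entries equal to $\mu$.

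If the minimum $\mu$ is attained with $x=\eta$, then $(*)$ shows that
$\theta(z)$ is lexicographically greater than $\theta(\eta)$, contrary to the
definition of the nucleolus. So $\ex(y,S)=\mu$ for some moving $S$.
By~\eqref{eq:localmin}, Lemma~\ref{lem:exchange} applies with $x=y$ and
$a=y-\eta$, where $a(T)=0$. It gives a moving $R\in\cN(T)$ with
$\ex(y,R)\leq\mu$, and hence $\ex(y,R)=\mu$. Now $(*)$ with $x=y$ and
$\cF=\cN(T)$ contradicts the choice of $y$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:main}]
Compute $T$ and $\eta(T)$ by Lemma~\ref{lem:T}. The family $\cN(T)$ has
$O(n^2)$ members, and $Q$ is described by $x\geq 0$ and two equations. So
Lemma~\ref{lem:lex} finds a lexicographic maximizer of $\theta_{\cN(T)}$ over
$Q$ in polynomial time. By Theorem~\ref{th:local}, this point is $\eta$. \qed
\end{proof}

\begin{remark}\label{rem:lsa}
A reader who takes the reduction to subspace avoidance~\cite[Lemma~3]{KT} for
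granted needs only Lemma~\ref{lem:exchange} and
Section~\ref{subsec:leastcore}. Given $x\in X$ and a proper subspace
$L\subset\R^V$, we want a coalition $S$ of least excess whose incidence vector
$\chi(S)$ is not in $L$. Compute a coalition $T$ of minimum excess under $x$.
If $\chi(T)\notin L$, return $T$. Otherwise $\cN(T)$ contains an optimal
solution, which we find by enumeration. To see this, apply
Lemma~\ref{lem:exchange} to an optimal $S$ and a vector $a\in L^\perp$ with
$a(S)\neq 0$.
\end{remark}

\paragraph{Open Questions.}
K\"onemann, Pashkovich and Toth~\cite{KPT} ask for a combinatorial algorithm
for the nucleolus, and we do not give one. Our algorithm needs the ellipsoid
method only in Lemma~\ref{lem:T}, since the programs in Lemma~\ref{lem:lex}
are explicit. A natural first step would be to find $T$ and $\eta(T)$
combinatorially.

\appendix

\section{Example of a Run of the Algorithm}\label{app:example}

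Let $G$ consist of a triangle on $\{1,2,3\}$ and a disjoint edge $45$, all
with weight $1$, so that $\nu(V)=2$. Here $\varepsilon^*=-\frac13$, and the
leastcore is the segment of allocations
\[
  \bigl(\tfrac13,\tfrac13,\tfrac13,s,1-s\bigr),\qquad 0\leq s\leq 1.
\]
Lemma~\ref{lem:T} may return $T=\{1,2\}$ and $\eta(T)=\frac23$. On $Q$, the
best possible first entry of $\theta_{\cN(T)}$ is $-\frac13$. To attain it,
the coalitions $\{1,3\}$, $\{2,3\}$ and $\{1,2,4,5\}$ must have excess at
least $-\frac13$, which forces $x$ onto the segment. The smallest excess in
$\cN(T)$ that still varies is that of $\{1,2,4\}$ or $\{1,2,5\}$, namely
$s-\frac13$ or $\frac23-s$. Hence
$\eta=(\frac13,\frac13,\frac13,\frac12,\frac12)$.

The example shows why $x^*$ is taken in the relative interior. At $s=0$ the
coalition $\{1,2,4\}$ has minimum excess, but under $\eta$ it does not. It
also shows that the equation $x(T)=\eta(T)$ cannot be dropped from
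Theorem~\ref{th:local}: the allocation $(1,1,0,0,0)$ gives every member of
$\cN(\{1,2\})$ a non-negative excess, whereas $\eta$ does not.

\end{document}
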